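# Σ-Optimality Without the Gaussian Relaxation: Planar Ising Ferromagnets Have the Covariance of a Gaussian Random Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning on graphs starts from a binary random field, the Ising ferromagnet, and replaces it by a Gaussian random field (GRF). The guarantees for V- and Σ-optimality are proved for the replacement. They rest on one property: the inverse covariance has no positive entry off the diagonal. For binary labels the inverse covariance is in general dense, and the classical correlation inequalities do not give its signs.

We prove that the binary field has this property on every planar graph, for all positive couplings and all pairs of nodes. After rescaling each label, its covariance is exactly that of a GRF. Hence the best linear predictor of the binary labels is label propagation, the binary field is suppressor-free, and greedy V- and Σ-optimal selection keep their $(1-1/e)$ guarantee with no relaxation. The theorem also extends the electrical reconstruction bound of Evans, Kenyon, Peres and Schulman from trees to planar graphs, and shows that the Ornstein–Zernike direct correlation function of a planar ferromagnet is nonnegative. The main tool is an inequality of Simon–Lieb type that can be made an equality at any prescribed node.

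## 1 Introduction

The labels of pixels in an image, districts on a map, or cells of a planar mesh tend to agree across edges. The simplest model for two classes penalizes each edge whose endpoints disagree. Zhu et al. (2003) made this model tractable by letting the labels be real numbers. The result is a GRF, and prediction becomes label propagation.

The theory of which labels to query was then built on the GRF. Ji & Han (2012) minimize the trace of the predictive covariance (V-optimality). Ma et al. (2013) minimize the sum of its entries (Σ-optimality). They prove that both risk reductions are submodular and that GRFs are suppressor-free. Ma's report on that work notes that the relaxation misstates the variance of binary labels, and lists the gap between the two models among its limitations.

### 1.1 Problem Being Solved

We ask whether these guarantees hold for the binary labels themselves. Let $C$ be the covariance matrix of the binary field. The best linear predictor and its V- and Σ-risks depend only on $C$. The Gaussian theory therefore carries over if $C^{-1}$ is an *M-matrix*, which for a positive definite matrix means that its off-diagonal entries are nonpositive. Equivalently, regressing one label on any set of other labels must never produce a negative coefficient.

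### 1.2 Main Contributions and Related Work

#### 1.2.1 Planar Binary Fields Have GRF Covariances

Theorem 1 states that $C^{-1}$ is an M-matrix on every planar graph.

On trees, $C^{-1}$ is supported on the edges and the diagonal (Loh & Wainwright, 2013). Wermuth & Marchetti (2017) study the similar linear structure of trees of cycles. In those graphs each node can be handled through separators of at most two nodes, across which conditional expectations are linear. Grids have no such structure.

The closest planar results are those of Lis (2017) and Galashin & Pylyavskyy (2020). They prove total positivity for correlations among nodes on *one face* and characterize those correlation matrices. Their results run parallel to the theory of electrical networks, and Galashin and Pylyavskyy ask how the two are related. Theorem 1 concerns all nodes at once, and shows that the full correlation matrix is a rescaled Green's function of an electrical network.

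#### 1.2.2 Guarantees for Binary Labels

Theorems 2 and 3 give the binary field the submodularity and suppressor-free properties known for GRFs (Ma et al., 2013; Mahalanabis & Štefankovič, 2012). Given Theorem 1, their proofs are essentially the Gaussian ones. Bresler et al. (2018) proved submodularity in ferromagnets for a different quantity, the effect of fixing a set of labels to $+1$.

#### 1.2.3 A Correlation Inequality With a Prescribed Equality Case

The inequalities of Simon (1980) and Lieb (1980) bound the correlations of a node by a weighted sum of those of its neighbors. Lemma 10 chooses the weights so that the bound is attained at any one prescribed node.

Its proof combines the duplicate variables of Ginibre (1970) with the disorder lines of Kadanoff & Ceva (1971). The equality on its own is of the same kind as the Pfaffian identities for order and disorder variables (see Aizenman et al., 2019). What we need in addition is that it becomes an inequality of fixed sign at every other node. Passing from a maximum principle to an M-matrix is classical potential theory (Choquet & Deny, 1956; Dellacherie et al., 2014).

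## 2 Approach: Learning Model & Active Learning Objectives

Let $G=(V,E)$ be a finite connected simple graph with couplings $J_{ij}>0$ on its edges. Set $J_{ij}=0$ for other pairs. The *binary field* is the distribution

$$p(y)\propto\exp\Big(\sum_{\{i,j\}\in E}J_{ij}y_iy_j\Big),\qquad y\in\{-1,+1\}^V. \tag{2.1}$$

This is the binary GRF of Ma et al. (2013) with $\delta=0$, with labels recoded as $\pm1$ and $J_{ij}$ proportional to $\beta w_{ij}$. The labels have mean zero. Put

$$C=\mathbb E[yy^T],\qquad K=C^{-1}.$$

The matrix $C$ is positive definite because $p$ has full support.

Let $\boldsymbol\ell$ be the labeled nodes and $\boldsymbol u=V\setminus\boldsymbol\ell$. We write $K_{\boldsymbol u}$ for a principal submatrix and $K_{\boldsymbol u}^{-1}$ for its inverse. By block inversion, the best linear predictor and its error covariance are

$$\hat y_{\boldsymbol u}=-K_{\boldsymbol u}^{-1}K_{\boldsymbol u\boldsymbol\ell}\,y_{\boldsymbol\ell},\qquad \mathbb E\big[(y_{\boldsymbol u}-\hat y_{\boldsymbol u})(y_{\boldsymbol u}-\hat y_{\boldsymbol u})^T\big]=K_{\boldsymbol u}^{-1}. \tag{2.2}$$

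These identities are exact under (2.1).

### 2.1 Objective 1: Squared Error (V-Optimality)

$$R_V(\boldsymbol\ell)=\mathbb E\sum_{i\in\boldsymbol u}(y_i-\hat y_i)^2=\operatorname{tr}K_{\boldsymbol u}^{-1}. \tag{2.3}$$

A misclassified node has squared error at least 1. So $R_V$ also bounds the expected number of mistakes made by $\operatorname{sign}(\hat y)$.

### 2.2 Objective 2: Survey Error (Σ-Optimality)

$$R_\Sigma(\boldsymbol\ell)=\mathbb E\Big(\sum_{i\in\boldsymbol u}(y_i-\hat y_i)\Big)^2=\mathbf 1^TK_{\boldsymbol u}^{-1}\mathbf 1. \tag{2.4}$$

For either risk, the risk reduction is $R_\Delta(\boldsymbol\ell)=R(\emptyset)-R(\boldsymbol\ell)$.

## 3 Methods

We state the structural theorem, then the algorithm and its guarantees. Proofs are in the appendix.

### 3.1 The Covariance of a Planar Binary Field

**Theorem 1 (Planar binary fields have GRF covariances).** *If $G$ is planar, then for all distinct $i,j\in V$,*

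$$K_{ij}\le-\tfrac12\sinh(2J_{ij})\le0. \tag{3.1}$$

*Moreover, there are a positive diagonal matrix $H$ and a graph Laplacian $\tilde L$ on $V$, with nonnegative edge weights, such that*

$$C=H(\tilde L+I)^{-1}H. \tag{3.2}$$

Thus $H^{-1}y$ has the covariance of the GRF with regularized Laplacian $\tilde L+I$. In these coordinates, (2.2) is the harmonic predictor of that GRF.

**Remark.** The theorem allows nonnegative external fields on the nodes of one face, including plus boundary conditions. Join those nodes to a new node inside that face and condition its label to be $+1$. The inverse of the conditional covariance is a principal submatrix of the enlarged $K$.

### 3.2 Algorithm for Greedy Selection

**Algorithm 1.** Given $G$, $J$ and a budget $B$:

1. Compute $C$. Set $A\leftarrow C$ and $\boldsymbol\ell\leftarrow\emptyset$.
2. Choose $v\notin\boldsymbol\ell$ maximizing $\sum_iA_{vi}^2/A_{vv}$ for $R_V$, or $(\sum_iA_{vi})^2/A_{vv}$ for $R_\Sigma$.
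3. Add $v$ to $\boldsymbol\ell$ and set $A\leftarrow A-A_{:v}A_{v:}/A_{vv}$. Return to step 2 until $|\boldsymbol\ell|=B$.

Steps 2 and 3 are the greedy rule of Ma et al. (2013).

Step 1 takes polynomially many arithmetic operations in the numbers $t_e=\tanh J_e$. Let $Z(t)$ be the generating polynomial of the subgraphs with all degrees even. On a planar graph it can be evaluated as a Pfaffian (Fisher, 1966). For a path $P$ from $i$ to $j$, expansion (A.1) gives $C_{ij}=Z(t')Z(t)^{-1}\prod_{e\in P}t_e$, where $t'$ replaces $t_e$ by $1/t_e$ on $P$.

### 3.3 Theoretical Guarantee for Greedy Selection

**Theorem 2 (Near-optimality for binary labels).** *Let $G$ be planar. For both risks, $R_\Delta$ is normalized, monotone and submodular. The output $\boldsymbol\ell_g$ of Algorithm 1 satisfies*

$$R_\Delta(\boldsymbol\ell_g)\ge(1-1/e)\max_{|\boldsymbol\ell|\le B}R_\Delta(\boldsymbol\ell).$$

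### 3.4 Corollaries on the Binary Model Class

Let $\operatorname{corr}(i,j\mid\boldsymbol\ell)$ be the correlation of the residuals $y_i-\hat y_i$ and $y_j-\hat y_j$. The next statement is the suppressor-free condition for linear regression (Das & Kempe, 2008; Ma et al., 2013).

**Theorem 3 (Suppressor-free condition).** *If $G$ is planar, $\boldsymbol\ell_1\subseteq\boldsymbol\ell_2$ and $i,j\notin\boldsymbol\ell_2$, then*

$$0\le\operatorname{corr}(i,j\mid\boldsymbol\ell_2)\le\operatorname{corr}(i,j\mid\boldsymbol\ell_1).$$

The edge bound in (3.1) controls the prediction error by a network on the original graph.

**Corollary 4 (Electrical reconstruction bound).** *Let $G$ be planar and $o\notin\boldsymbol\ell$. Give each edge $\{i,j\}$ the conductance $\frac12\sinh(2J_{ij})\,C_{oi}C_{oj}$. If $\mathcal C$ is the effective conductance between $o$ and $\boldsymbol\ell$, then*

$$\mathbb E(y_o-\hat y_o)^2\le\frac1{1+\mathcal C}.$$

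On a tree these are the conductances of Evans et al. (2000), and we recover their bound for linear reconstruction.

The theorem also passes to infinite lattices. There, $C$ is the limit of the correlations of finite subgraphs with free boundary conditions.

**Corollary 5 (Nonnegative direct correlations).** *Take a connected, locally finite planar graph with node set $\mathbb Z^2$ whose edges and couplings are translation invariant. Suppose $\chi=\sum_vC_{0v}<\infty$, and let $\widehat C$ be the Fourier transform of $v\mapsto C_{0v}$. There are summable coefficients $\kappa_v\ge\frac12\sinh(2J_{0v})\ge0$ such that*

$$\frac1{\widehat C(\theta)}=\frac1\chi+\sum_{v\ne0}\kappa_v\big(1-\cos(\theta\cdot v)\big).$$

So throughout the high-temperature phase, the two-point function of the square or triangular lattice is exactly the Green's function of a killed random walk with jump rates $\kappa_v$. Dropping the non-neighbor terms gives an infrared bound of the type proved by Fröhlich et al. (1976), without using reflection positivity.

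## 4 Analysis

Two small examples show what a proof of Theorem 1 has to handle.

**Observation 6.** *The matrix $K$ need not be supported on $G$.* Take $K_{2,3}$ with equal couplings. Given the three middle labels, the two hubs are independent and have the same conditional mean, which is not linear. After linear regression, their residual covariance is the variance of the nonlinear part. This is positive, so the hubs are adjacent in $\tilde L$.

**Observation 7.** *Positive association is not enough.* Take a 4-cycle $i,a,j,b$ with coupling $J$, and add fields $h>0$ at $i$ and $-h$ at $j$. The labels remain positively associated. The coefficient of $y_ay_b$ in $\mathbb E[y_i\mid y_a,y_b]$ is

$$\tfrac14\big[\tanh(h+2J)+\tanh(h-2J)-2\tanh h\big]<0.$$

For $j$ the coefficient has the opposite sign. After affine regression on $y_a$ and $y_b$, the residuals at $i$ and $j$ are therefore negatively correlated.

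Our proof does not compute the long-range entries of $K$. For each target node $g$ it builds a separate nearest-neighbor random walk. Under that walk, every ratio $x\mapsto C_{xz}/C_{xg}$ is subharmonic away from $z$ and $g$. The maximum principle then shows that the best predictor of $y_g$ with *nonnegative* coefficients already solves the unconstrained normal equations.

## 5 Limitations

We have not settled nonplanar graphs. Lemma 10 fails on $K_{3,3}$. To see this, attach $g$ to the three middle nodes of Observation 6 by equal couplings tending to zero. Equality at $g$ forces the weights at one hub to converge to its regression coefficients on the middle nodes. Observation 6 then contradicts the inequality at the other hub. This obstructs our proof, but it is not a counterexample to (3.1).

The risks (2.3) and (2.4) are those of the best linear predictor. We make no claim about the nonlinear Bayes predictor. A field at every node, which corresponds to $\delta>0$ in the $\{0,1\}$ model, is covered only when all nodes lie on one face.

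## 6 Conclusion & Future Work

On planar graphs, the binary field has exactly the correlation matrix of a GRF. Label propagation, the suppressor-free condition and the greedy guarantees therefore hold for the binary labels themselves.

We conjecture that (3.1) holds on every finite graph. By Section 5, a proof along these lines would have to use weights on more than the neighbors of a node.

## Appendix

## A Proofs

### A.1 Preliminaries

For an edge set $F$, let $\partial F$ be the set of nodes of odd degree in $F$. Expanding $e^{J_{ij}y_iy_j}=\cosh J_{ij}\,(1+y_iy_j\tanh J_{ij})$ gives, on any graph,

$$\mathbb E\prod_{v\in S}y_v=\frac{\sum_{F:\,\partial F=S}\ \prod_{e\in F}\tanh J_e}{\sum_{F:\,\partial F=\emptyset}\ \prod_{e\in F}\tanh J_e}. \tag{A.1}$$

For positive couplings this is nonnegative, and it vanishes exactly when no $F$ has $\partial F=S$. In particular, all entries of $C$ are positive when $G$ is connected.

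**Lemma 8 (Standard facts on M-matrices).** *Let $K=C^{-1}$ be positive definite with nonpositive off-diagonal entries, and let $S\subseteq V$.*

(a) *$(K_S^{-1})_{ij}$ is the total weight of the walks $i=v_0,\dots,v_r=j$ in $S$ with consecutive nodes distinct. A walk has the nonnegative weight $\prod_{s=1}^r(-K_{v_{s-1}v_s})\big/\prod_{s=0}^rK_{v_sv_s}$.*

(b) *$(C_S)^{-1}\le K_S$ entrywise.*

*Proof.* Write $K_S=D-W$, where $D$ is its diagonal. The symmetric nonnegative matrix $D^{-1/2}WD^{-1/2}$ has largest eigenvalue below 1. By Perron–Frobenius, its spectral radius is below 1. Hence $K_S^{-1}=\sum_{r\ge0}(D^{-1}W)^rD^{-1}$, which is (a).

For (b), let $U=V\setminus S$. Then $(C_S)^{-1}=K_S-K_{SU}K_U^{-1}K_{US}$, and the subtracted matrix is nonnegative by (a). □

### A.2 A Four-Point Inequality

**Lemma 9.** *Let $G$ be planar, let $x$ have exactly three neighbors $a_1,a_2,a_3$, and let $g\ne x$. Write $\langle\cdot\rangle$ for expectation in the binary field on $G-x$. There is a random vector $s\in\{\pm1\}^3$ with the following property. Put $\rho_i=\mathbb E[s_js_k]$ for $\{i,j,k\}=\{1,2,3\}$, and*

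$$\Delta(z)=\langle y_zy_{a_1}y_{a_2}y_{a_3}\rangle+\sum_{i=1}^3\rho_i\langle y_zy_{a_i}\rangle.$$

*Then $\Delta(z)\ge0$ for every $z\neq x$, and $\Delta(g)=0$.*

*Proof.* Throughout, $\{i,j,k\}=\{1,2,3\}$.

**Step 1: construction of $s$.** Draw $G$ with polygonal edges. The three edges at $x$ cut a small disk around $x$ into three sectors. Let $p_i$ be a point in the sector bounded by $xa_j$ and $xa_k$. Let $q$ be a point off the drawing, joined to $g$ by a segment that meets the drawing only at $g$.

The three edges at $x$ form a tree, which does not separate the plane. We can therefore join $q$ to each $p_i$ by a polygonal curve $\gamma_i$ that avoids these three edges and all nodes, and crosses the other edges transversally. For an edge $e$ of $G-x$, set

$$\phi_e=(-1)^{\text{total number of crossings of }e\text{ by }\gamma_1,\gamma_2,\gamma_3}.$$

Let $y$ be a sample of the binary field on $G-x$. Let $y'$ be an independent sample of (2.1) on $G-x$ with the signed couplings $\phi_eJ_e$. Define $s_i=y'_{a_i}$.

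**Step 2: nonnegativity.** Put $\tau_v=y_vy'_v$. Then $y_{a_1}y_{a_2}y_{a_3}\tau_{a_j}\tau_{a_k}=s_js_ky_{a_i}$. The sum $1+\tau_{a_1}\tau_{a_2}+\tau_{a_1}\tau_{a_3}+\tau_{a_2}\tau_{a_3}$ equals 4 when the three signs agree and 0 otherwise. By independence,

$$\Delta(z)=4\,\mathbb E\big[y_zy_{a_1}y_{a_2}y_{a_3}\,\mathbf 1\{\tau_{a_1}=\tau_{a_2}=\tau_{a_3}\}\big]. \tag{A.2}$$

Substitute $y'_v=\tau_vy_v$ in the joint weight of $(y,y')$. Given $\tau$, the vector $y$ is a binary field with couplings $J_{vw}(1+\phi_{vw}\tau_v\tau_w)$.

Call an edge $vw$ of $G-x$ *live* if $\phi_{vw}=\tau_v\tau_w$. Live edges have coupling $2J_{vw}$, and the others have coupling 0. By (A.1), $\mathbb E[y_zy_{a_1}y_{a_2}y_{a_3}\mid\tau]\ge0$. Thus $\Delta(z)\ge0$.

**Step 3: a live path determines the side of $q$.** Fix $\tau$ with $\tau_{a_1}=\tau_{a_2}=\tau_{a_3}$. A simple path $P$ from $a_j$ to $a_k$ in $G-x$ closes into a cycle $Z_P$ through the edges $xa_j$ and $xa_k$.

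This cycle divides the plane into two regions. Call the one containing $p_i$ the *marked* region. Near $x$ we see that the other region contains $p_j$, $p_k$ and the interior of the edge $xa_i$.

If $q$ is in the marked region, then $\gamma_i$ crosses $Z_P$ an even number of times, while $\gamma_j$ and $\gamma_k$ each cross it an odd number of times. Otherwise all three parities are reversed. All crossings lie on $P$. So $\prod_{e\in P}\phi_e=1$ exactly when $q$ is in the marked region.

Along a live path this product telescopes to $\tau_{a_j}\tau_{a_k}=1$. Hence

$$P\text{ is live}\ \Longrightarrow\ q\text{ lies in the marked region of }Z_P. \tag{A.3}$$

**Step 4: vanishing at $g$.** Suppose $\mathbb E[y_gy_{a_1}y_{a_2}y_{a_3}\mid\tau]\ne0$ for such a $\tau$. By (A.1), some set of live edges has odd-degree nodes $\{g\}\,\triangle\,\{a_1,a_2,a_3\}$.

Each connected component of this edge set contains an even number of those nodes. So for some ordering $i,j,k$ there are a live path $P$ from $a_j$ to $a_k$ and a live path $P'$ from $g$ to $a_i$. The path $P'$ is trivial if $g=a_i$. There are two cases.

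*Case 1: $P$ and $P'$ share no node.* The segment $qg$, the path $P'$ and the interior of the edge $a_ix$ form a connected set disjoint from $Z_P$. So $q$ lies in the unmarked region of $Z_P$. This contradicts (A.3).

*Case 2: $P$ and $P'$ share a node.* Then live edges connect $a_1,a_2,a_3$. A minimal live tree containing these nodes consists of three paths from a node $c$ to them, disjoint except at $c$. One of the paths may be trivial. Adding the edges at $x$ gives three internally disjoint arcs $T_1,T_2,T_3$ from $x$ to $c$, where $T_i$ begins with $xa_i$.

For each $i$, the interior of $T_i$ lies in the unmarked region of the cycle $T_j\cup T_k$. The marked region of that cycle is therefore a component of the complement of $T_1\cup T_2\cup T_3$. The three marked regions have different boundaries, so they are different components and are disjoint. But (A.3) puts $q$ in all three, a contradiction.

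Thus for $z=g$, every $\tau$ contributes zero to (A.2). □

### A.3 The Local Inequality

**Lemma 10.** *Let $G$ be connected and planar, let $x$ have degree at most 3, and let $g\ne x$. There are weights $c_a>0$ on the neighbors of $x$ such that*

$$C_{xz}\le\sum_{a\sim x}c_aC_{az}\qquad\text{for all }z\ne x, \tag{A.4}$$

*with equality at $z=g$.*

*Proof.* Given all other labels, $y_x$ has mean $\tanh(\sum_aJ_{xa}y_a)$. If $x$ has degree 1 or 2, this is a linear function of the neighboring labels with positive coefficients. In degree 2, with couplings $J_1,J_2$, the coefficients are $\frac12[\tanh(J_1+J_2)\pm\tanh(J_1-J_2)]$. In these cases (A.4) is an equality for every $z\ne x$.

Now let $x$ have degree 3, and use the notation of Lemma 9. For $z\neq x$ put

$$t_i=\tanh J_{xa_i},\quad T=t_1t_2t_3,\quad u_i=\langle y_zy_{a_i}\rangle,\quad Q=\langle y_zy_{a_1}y_{a_2}y_{a_3}\rangle.$$

Restoring $x$ multiplies the weight of a configuration by a constant times $\prod_i(1+t_iy_xy_{a_i})$. Let $N=1+\sum_{j<k}t_jt_k\langle y_{a_j}y_{a_k}\rangle>0$. Summing over $y_x$ gives

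$$NC_{xz}=t_1u_1+t_2u_2+t_3u_3+TQ,$$

$$NC_{a_iz}=u_i+t_it_ju_j+t_it_ku_k+t_jt_kQ.$$

Define $\eta_i=\frac{t_i}{1-t_i^2}(C_{a_iz}-t_iC_{xz})$. The two formulas give $N\eta_i=t_iu_i+TQ$.

Next define the following numbers, which do not depend on $z$:

$$b_i=\rho_it_jt_k,\qquad \mu_i=1+b_i-b_j-b_k,\qquad \nu=1-b_1-b_2-b_3.$$

Each $\mu_i$ is positive, because

$$\mu_i=\tfrac12\,\mathbb E\sum_{\varepsilon=\pm1}(1-\varepsilon t_is_i)(1+\varepsilon t_js_j)(1+\varepsilon t_ks_k).$$

We have $\mu_i-\nu=2b_i$ and $\mu_1+\mu_2+\mu_3-\nu=2$. Therefore

$$N\Big(\sum_i\mu_i\eta_i-\nu C_{xz}\Big)=2\sum_ib_it_iu_i+2TQ=2T\Delta(z).$$

Set $\tilde c_i=\mu_it_i/(1-t_i^2)>0$ and $d=\nu+\sum_i\tilde c_it_i$. The last identity becomes

$$\sum_i\tilde c_iC_{a_iz}-d\,C_{xz}=\frac{2T}{N}\Delta(z).$$

By Lemma 9, the right side is nonnegative and vanishes at $z=g$. All entries of $C$ are positive, so the case $z=g$ shows that $d>0$. Take $c_{a_i}=\tilde c_i/d$. □

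### A.4 Proof of Theorem 1

Assume $|V|\ge2$, the other case being trivial.

**Step 1: signs when all degrees are at most 3.** Fix $g$. Let $w$ minimize $\mathbb E(y_g-w^Ty)^2$ over vectors $w\ge0$ with $w_g=0$, and let $S$ be its support. The optimality conditions are

$$(Cw)_v\ge C_{vg}\ \text{ for }v\ne g,\qquad (Cw)_v=C_{vg}\ \text{ for }v\in S. \tag{A.5}$$

Define $f(v)=(Cw)_v/C_{vg}$. Then $f=1$ on $S$. The equalities in (A.5) also give $w^TCw=(Cw)_g=f(g)$, so

$$0\le\mathbb E(y_g-w^Ty)^2=1-f(g).$$

Thus $f\le1$ on $S\cup\{g\}$.

Let $x\notin S\cup\{g\}$. Multiply (A.4) by $w_z$ and sum over $z\in S$. This gives

$$f(x)\le\sum_{a\sim x}\pi_af(a),\qquad \pi_a=\frac{c_aC_{ag}}{C_{xg}}>0.$$

The equality in (A.4) at $z=g$ says that $\sum_a\pi_a=1$. So if $f$ attains its maximum at $x$, it attains it at every neighbor of $x$. Since $G$ is connected, the maximum is attained in $S\cup\{g\}$. Hence $f\le1$ everywhere.

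Together with (A.5), this gives $(Cw)_v=C_{vg}$ for every $v\ne g$. These are the normal equations for the unconstrained regression of $y_g$ on all other labels. Their unique solution is $w_v=-K_{gv}/K_{gg}$. Since $w\ge0$, we get $K_{gv}\le0$ for all $v\ne g$.

**Step 2: signs for arbitrary degrees.** Replace each node of degree $r\ge4$ by a path of $r$ nodes. Attach one of the original edges to each, following their cyclic order in the drawing. The new graph is connected and planar, with degrees at most 3.

Give the path edges coupling $\lambda$, and choose one representative for each original node. By Step 1 and Lemma 8(b), the covariance $C^{(\lambda)}$ of the representatives has an inverse with nonpositive off-diagonal entries.

As $\lambda\to\infty$, the distribution concentrates on labelings that are constant on each path. These labelings have the relative weights (2.1). So $C^{(\lambda)}\to C$. Since $C$ is invertible, the inverses converge too. Hence $K_{ij}\le0$ for all $i\ne j$.

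**Step 3: the bound on edges.** Let $\{i,j\}\in E$ and $t=\tanh J_{ij}$. Subdivide this edge by a node $m$, and give both halves the coupling $\operatorname{artanh}\sqrt t$. The graph stays planar and the law of the original labels is unchanged. Let $K'$ be the new inverse covariance.

Given all other labels, $y_m$ has mean $\alpha(y_i+y_j)$, where $\alpha=\sqrt t/(1+t)$. The residual variance is $\sigma^2=1-2\alpha^2(1+C_{ij})$. Thus $K'_{mm}=1/\sigma^2$ and $K'_{im}=K'_{jm}=-\alpha/\sigma^2$.

By Step 2, $K'_{ij}\le0$. Taking the Schur complement,

$$-K_{ij}=-K'_{ij}+\frac{K'_{im}K'_{jm}}{K'_{mm}}\ge\frac{\alpha^2}{\sigma^2}=\frac{t}{1-2tC_{ij}+t^2}.$$

Let $c\ge0$ be the correlation of $y_i$ and $y_j$ when the edge is deleted. Then $C_{ij}=(t+c)/(1+tc)\ge t$. Hence $-K_{ij}\ge t/(1-t^2)=\frac12\sinh(2J_{ij})$, which proves (3.1).

**Step 4: rescaling.** The function $\frac12h^TKh-\sum_i\log h_i$ attains its minimum on $(0,\infty)^V$. At the minimizer, $h_i(Kh)_i=1$ for every $i$. With $H=\operatorname{diag}(h)$, the matrix $HKH$ is symmetric, has nonpositive off-diagonal entries, and has row sums 1. So $HKH=\tilde L+I$ for a graph Laplacian $\tilde L$, which is (3.2). □

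### A.5 Proofs of the Consequences

*Proof of Theorem 2.* By Theorem 1 and Lemma 8(a), $R_\Sigma(\boldsymbol\ell)$ is the total weight of the walks that avoid $\boldsymbol\ell$. The same holds for $R_V$ with closed walks. The weights are nonnegative and do not depend on $\boldsymbol\ell$.

So $R_\Delta(\boldsymbol\ell)$ is the total weight of the walks, or closed walks, that meet $\boldsymbol\ell$. This is a weighted coverage function, and hence is normalized, monotone and submodular. Algorithm 1 takes a node of largest marginal gain at each step. For such functions this achieves at least $1-1/e$ of the optimum under a cardinality constraint (Nemhauser et al., 1978). □

*Proof of Theorem 3.* Let $i\ne j$. Split each walk in Lemma 8(a) at its first visit to $j$. This gives $(K_{\boldsymbol u}^{-1})_{ij}=f_{ij}\,(K_{\boldsymbol u}^{-1})_{jj}$. Here $f_{ij}$ is a sum of fixed nonnegative weights over the walks in $\boldsymbol u$ that start at $i$ and reach $j$ only at their last step. Enlarging $\boldsymbol\ell$ removes terms from this sum. Finally, $\operatorname{corr}(i,j\mid\boldsymbol\ell)=\sqrt{f_{ij}f_{ji}}$. □

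*Proof of Corollary 4.* By (2.2),

$$\frac1{\mathbb E(y_o-\hat y_o)^2}=\min\{f^TKf:\ f_o=1,\ f=0\text{ on }\boldsymbol\ell\}.$$

Write $f_i=C_{oi}\varphi_i$, so that $\varphi_o=1$ and $\varphi=0$ on $\boldsymbol\ell$. Since $\sum_jK_{ij}C_{oj}=\mathbf 1\{i=o\}$,

$$f^TKf=\varphi_o^2+\sum_{\{i,j\}}(-K_{ij})\,C_{oi}C_{oj}(\varphi_i-\varphi_j)^2.$$

By (3.1) and the Dirichlet principle, this is at least $1+\mathcal C$. □

*Proof of Corollary 5.* The degrees and couplings are bounded. Partition the nodes into finitely many independent sets. Given all labels outside one such set, the labels inside it are independent, with variances bounded away from zero. Choosing the set that carries the largest share of $\|b\|^2$ gives $b^TCb\ge\varepsilon\|b\|^2$, with $\varepsilon>0$ independent of the finitely supported vector $b$. Hence $\varepsilon\le\widehat C\le\chi$.

By Wiener's lemma, $C$ has an inverse $K$ on $\ell^2(\mathbb Z^2)$ with a summable, symmetric, translation-invariant kernel.

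Let $S$ be a finite box. Apply Theorem 1 and Lemma 8(b) to larger connected finite subgraphs and pass to the limit. The off-diagonal entries of $(C_S)^{-1}$ then satisfy (3.1).

For $0\in S$, the vector $(C_S)^{-1}e_0$ is the orthogonal projection of $Ke_0$ onto the vectors supported in $S$, in the inner product defined by $C$. That inner product is equivalent to the usual one. So these vectors converge to $Ke_0$ as $S\uparrow\mathbb Z^2$, and $K$ satisfies (3.1).

Set $\kappa_v=-K_{0v}$ for $v\neq0$. The formula follows from $\widehat K=1/\widehat C$ and $\widehat K(0)=1/\chi$. □
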